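\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathbf C}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\co}{co}

\title[The number of feedback laws]{Minimum Restraint Functions\\
and the number of feedback laws:\\
near-control-affine systems and graph minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Near-control-affine systems with unbounded controls have the same convexified
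dynamics as control-affine systems, but Artstein's theorem on continuous
feedback can fail for them. Given the list of control monomials, we ask among
how many continuous feedback laws one must switch, in the worst case, to turn a
$C^1$ Minimum Restraint Function into a stabilizing feedback with the expected
cost bound. The running cost is independent of the control, and solutions are
meant in the sense of Krasovskii. In the first part we show that one law
suffices exactly when each monomial contains an input that occurs in no other.
We also determine the number of laws up to a factor depending only on the
largest number of inputs in a monomial.

In the second part the monomials are products $u_iu_j$ indexed by the edges of
a graph $G$ with $m$ vertices. The number of laws is then $m$ minus a
minor-monotone invariant of the complement of $G$. This invariant lies between
van der Holst's parameter $\nu^=$ and the tree-width plus one, and it can exceed
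$\nu^=$ by a fixed fraction of $m$. If the complement is chordal, the number of
laws is the vertex cover number of $G$. We characterize the graphs for which two
laws suffice and show that deciding whether three suffice is NP-hard.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with feedback controls for exit-time problems of the form
\begin{align}
&\dot x=f(x,u):=f_0(x)+\sum_{S\in\A}u^Sf_S(x),\qquad
  u^S:=\prod_{i\in S}u_i,\qquad x(0)=z,\label{sys}\\
&\lim_{t\to T_x^-}\mathbf d(x(t),\T)=0,\qquad
  J(x):=\int_0^{T_x}l(x(t))\,dt,\label{cost}
\end{align}
where: i) the state belongs to an open set $\Omega\subseteq\R^n$, the target
$\T\subset\Omega$ is closed and has compact boundary, and $\mathbf d$ is the
Euclidean distance; ii) the control ranges over the whole of $\R^m$; iii) the
\emph{pattern} $\A$ is a nonempty family of nonempty subsets of
$\{1,\dots,m\}$; iv) the vector fields $f_0,f_S$ and the running cost $l\ge0$
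are continuous.\footnote{A cost $l(x,u)$ with a continuous majorant $\ell(x)$
can be replaced by $\ell$, as in \cite[Theorem 4.3]{LMR}.}

These are the \emph{near-control-affine} systems of Lai, Motta and Rampazzo
\cite{LMR}.\footnote{In \cite{LMR} each input appears through a fixed odd power
$u_i^{K_i}$. Since $u_i\mapsto u_i^{K_i}$ is a homeomorphism of $\R$, we lose
nothing by taking $K_i=1$.} The name comes from \cite[Lemma 4.4]{LMR}: the
convex hull of $f(x,\R^m)$ is the set of velocities of the control-affine system
in which each $u^S$ is replaced by an independent control $w_S$. The two systems
therefore have the same $p_0$-Minimum Restraint Functions ($p_0$-MRFs). These
are Lyapunov-type functions $W$, introduced in \cite{MR}, which in the smooth
case satisfy
\begin{equation}\label{mrf}
\inf_{u\in\R^m}\langle\nabla W(x),f(x,u)\rangle+p_0\,l(x)<0
\qquad\forall x\in\Omega\setminus\T .
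\end{equation}

For the affine system, Artstein's theorem and Sontag's formula \cite{Art,Son}
turn a smooth $p_0$-MRF into one continuous feedback. This feedback
\emph{realizes} $W$: it stabilizes the target and, if $p_0>0$, guarantees
$J\le W(z)/p_0$ (see Definition \ref{deffb}). For \eqref{sys} one may have to
switch among several continuous laws, and we ask how many are needed.

Precisely, the \emph{feedback number} $N(\A)$ is the least $r$ with the
following property: for every problem with pattern $\A$, in any state dimension,
every $C^1$ $p_0$-MRF is realized by a feedback which switches among $r$ laws
continuous on $\Omega\setminus\T$. Closed-loop solutions are meant in the sense
of Krasovskii.

Our main result concerns \emph{input-bilinear} systems, such as the gyroscope of
\cite{LMR}, in which every monomial is a product of two inputs. Then $\A$ is the
edge set of a graph $G$ on $\{1,\dots,m\}$, and we write $N(G)$, with $N(G):=0$
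if $G$ has no edges. The answer is governed by the complement $\overline G$,
whose edges are the pairs of inputs that do \emph{not} interact. Below, $\tw$ is
the tree-width and $\nu^=$ is van der Holst's variant of the Colin de
Verdi\`ere parameter (see Subsection \ref{prelim}).

\begin{theorem}\label{main}
Let $G$ be a graph with $m$ vertices. Then:
\begin{itemize}
\item[\bf(i)] $m-1-\tw(\overline G)\le N(G)\le m-\nu^=(\overline G)$;
\item[\bf(ii)] the invariant $\tau(H):=|V(H)|-N(\overline H)$ does not increase
when $H$ is replaced by a minor;
\item[\bf(iii)] if $\overline G$ is chordal, then $N(G)$ is the vertex cover
number of $G$, namely the least size of a set of inputs meeting every monomial.
\end{itemize}
\end{theorem}

The proof starts from a topological description of $N(\A)$, valid for all
patterns (Theorem \ref{equiv}). It gives the laws through a formula of Sontag's
type, and it shows that the worst case is attained by one explicit polynomial
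system in dimension $|\A|$. To state what follows for general patterns, set
$\bar d:=\max_{S\in\A}|S|$ and let
\[
D:=\max_{\emptyset\ne Y\subseteq\{1,\dots,m\}}\ \min_{i\in Y}\
\#\{S\in\A:\ i\in S\subseteq Y\}
\]
be the \emph{degeneracy} of $\A$.

\begin{theorem}\label{general}
For every pattern $\A$:
\begin{itemize}
\item[\bf(i)] $N(\A)=1$ if and only if every $S\in\A$ contains an index that
belongs to no other member of $\A$;
\item[\bf(ii)] $D/(\bar d+1)\le N(\A)\le 2D$.
\end{itemize}
\end{theorem}

The bound $2D$ is attained for every $D$ (Example \ref{examples}). Our last
result settles the case of two laws for graphs, and gives two reasons not to
expect a simple formula for $N(G)$ in general.

\begin{theorem}\label{few}
For input-bilinear systems the following hold.
\begin{itemize}
\item[\bf(i)] $N(G)\le2$ if and only if every odd cycle of $G$ contains a vertex
of degree $2$ and every even cycle contains two non-adjacent vertices of degree
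$2$, the degrees being computed in $G$.
\item[\bf(ii)] Deciding whether $N(G)\le3$ is NP-hard.
\item[\bf(iii)] For every integer $q\ge1$ there is a graph $G$ with $m=37q$
vertices such that $N(G)=3q$ and $m-\nu^=(\overline G)\ge3q+q/6$.
\end{itemize}
\end{theorem}

Let us compare these statements with earlier work. For non-affine systems, a
smooth control Lyapunov function yields a relaxed feedback \cite{Art}, and also
a discontinuous feedback which stabilizes in the sense of Krasovskii \cite{Rif}.
Conversely, stability of an equilibrium in this sense yields a smooth Lyapunov
function \cite{CLS}, which is why we consider smooth MRFs. Sufficient conditions
for a single continuous law for some control-polynomial systems are given in
\cite{MP}. Sample-and-hold feedbacks are built from nonsmooth MRFs and Lyapunov
functions in \cite{LM1,LM2}, and discontinuities forced by the topology of the
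state space are studied in \cite{Bar}. We know of no earlier count of the laws
forced by the control monomials.

On the side of graph theory, the inequality $\nu^=\le\tw+1$ is known
\cite{vdH,LV}; see also \cite{CdV}. It does not give the lower bound in Theorem
\ref{main}. Rather, that bound strengthens it, since $\tau$ can be larger than
$\nu^=$ by Theorem \ref{few}(iii). The invariant $\tau$ replaces the
transversality in the definition of $\nu^=$ by a topological condition. A
different topological counterpart of a Colin de Verdi\`ere parameter is studied
in \cite{HP,KT}.

The plan is as follows. This section ends with the definitions. Section
\ref{secgen} deals with general patterns and proves Theorem \ref{general}.
Section \ref{secgraph} proves Theorem \ref{main} and applies it to gyroscopes
with shared drives. Section \ref{secfew} proves Theorem \ref{few}, except for a
dimension estimate, which is postponed to the Appendix.

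\subsection{Preliminary concepts and notation}\label{prelim}

\begin{definition}[Smooth MRF]
Let $p_0\ge0$. A continuous function
$W:\Omega\setminus\operatorname{int}\T\to[0,+\infty[$ is a \emph{smooth
$p_0$-MRF} if it vanishes exactly on $\partial\T$, the set $\{W\le W(z)\}$ is
compact for every $z\in\Omega\setminus\T$, $W$ is $C^1$ on $\Omega\setminus\T$,
and \eqref{mrf} holds.
\end{definition}

\begin{definition}[Feedback with $r$ laws]\label{deffb}
A map $k:\Omega\setminus\T\to\R^m$ is a \emph{feedback with $r$ laws} if there
are continuous maps $k_1,\dots,k_r:\Omega\setminus\T\to\R^m$ such that
$k(x)\in\{k_1(x),\dots,k_r(x)\}$ for all $x$. Let $F_k(x)$ be the convex hull of
all limits of $f(x_\nu,k(x_\nu))$ along sequences $x_\nu\to x$. The
\emph{closed-loop trajectories} are the maximal solutions
$x:[0,T_x[\,\to\Omega\setminus\T$ of $\dot x\in F_k(x)$. We say that $k$
\emph{steers to $\T$} if $\mathbf d(x(t),\T)\to0$ as $t\to T_x^-$ along all of
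them. It \emph{realizes} $W$ if, in addition,
\[
t\mapsto W(x(t))+p_0\int_0^tl(x(s))\,ds
\]
is decreasing along all of them.
\end{definition}

The map $F_k$ is upper semicontinuous with nonempty, compact, convex values, so
closed-loop trajectories exist from every point. Moreover
$F_k(x)\subseteq\co\{f(x,k_h(x)):h\le r\}$. If $k$ realizes $W$, the sublevel
sets of $W$ are forward invariant, and $J\le W(z)/p_0$ when $p_0>0$.

We write $\Sigma$ for the unit sphere of $\R^\A$, and we set
\[
\Phi(u):=(u^S)_{S\in\A},\qquad
P_b(u):=\langle b,\Phi(u)\rangle=\sum_{S\in\A}b_Su^S\qquad(b\in\R^\A).
\]

Graphs are finite and simple. A \emph{minor} is obtained by deleting edges,
deleting vertices and contracting edges. A \emph{tree decomposition} of $H$
assigns to each node $t$ of a tree a \emph{bag} $B_t\subseteq V(H)$, in such a
way that each edge lies in some bag and the nodes whose bags contain a given
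vertex form a nonempty subtree. The least possible size of the largest bag is
$\tw(H)+1$. If $H$ is \emph{chordal}, i.e.\ it has no induced cycle of length at
least $4$, this number is the size of its largest clique.

\begin{definition}[{\cite{vdH}, \cite[Definition 5]{LV}}]\label{defnu}
Consider the positive semidefinite matrices $M$ indexed by $V(H)$ with
$M_{ij}=0$ for all distinct non-adjacent $i,j$. Such a matrix has the
\emph{strong Arnold property} if $B=0$ is the only symmetric matrix which
vanishes on the diagonal and on the edges of $H$ and satisfies $MB=0$. The
largest corank of a matrix with this property is $\nu^=(H)$.
\end{definition}

\section{The feedback number}\label{secgen}

\subsection{A universal formula}

We call \emph{$r$-formula} for $\A$ a family of continuous maps
$\sigma_1,\dots,\sigma_r:\Sigma\to\R^m$ such that
\begin{equation}\label{formula}
\max_{h\le r}P_b(\sigma_h(b))>0
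\end{equation}
for every $b\in\Sigma$.

\begin{theorem}\label{equiv}
For every pattern $\A$ and every $r\ge1$ the following are equivalent:
\begin{itemize}
\item[\bf(a)] $\A$ has an $r$-formula;
\item[\bf(b)] $N(\A)\le r$;
\item[\bf(c)] some feedback with $r$ laws steers to the origin the system
\begin{equation}\label{radial}
\dot x=P_x(u)\,x=\sum_{S\in\A}u^Sx_S\,x,\qquad x\in\R^\A .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $c>0$ be the minimum over $\Sigma$ of the left-hand
side of \eqref{formula}. Let $L$ be the maximum of $|\Phi(\theta\sigma_h(b))|$
over $\theta\in[0,1]$, $h\le r$ and $b\in\Sigma$. For $\lambda\ge1$ set
$b^\lambda:=(\lambda^{|S|}b_S)_S$, so that $P_b(\lambda u)=P_{b^\lambda}(u)$ and
$|b^\lambda|\ge\lambda|b|$. For $a\in\R$ and $b\ne0$ define
\[
s:=\frac a{|b|},\qquad \lambda:=\max\Big\{1,\frac{2s}c\Big\},\qquad
\theta:=\min\big\{1,\max\{0,s+L+1\}\big\},
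\]
\[
\kappa_h(a,b):=\theta\lambda\,\sigma_h\big(-b^\lambda/|b^\lambda|\big).
\]
For $a<0$ set $\kappa_h(a,0):=0$. The maps $\kappa_h$ vanish near these points,
so they are continuous on $\mathcal D:=\{(a,b):b\ne0\text{ or }a<0\}$. We claim
that
\begin{equation}\label{neg}
a+\min_{h\le r}P_b(\kappa_h(a,b))<0\qquad\forall(a,b)\in\mathcal D .
\end{equation}
This is clear if $b=0$. If $b\ne0$ and $s<-L$, then $\lambda=1$ and the
left-hand side is at most $|b|(s+L)<0$. If $s\ge-L$, then $\theta=1$ and it is
at most $a-c|b^\lambda|\le|b|(s-c\lambda)<0$.

Given a smooth $p_0$-MRF $W$, put $a(x):=\langle\nabla W,f_0\rangle+p_0l$ and
$b_S(x):=\langle\nabla W,f_S\rangle$. By \eqref{mrf},
$(a(x),b(x))\in\mathcal D$. Let $k_h(x):=\kappa_h(a(x),b(x))$, and let
$k(x):=k_h(x)$ for the first $h$ which attains the minimum in \eqref{neg}. Call
$-\gamma(x)$ the left-hand side of \eqref{neg} at $(a(x),b(x))$. The function
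$\gamma$ is continuous and positive. An index which attains the minimum along a
sequence $x_\nu\to x$ attains it at $x$ as well. Hence
\[
\langle\nabla W(x),v\rangle+p_0\,l(x)=-\gamma(x)\qquad\forall v\in F_k(x),
\]
which gives the monotonicity required in Definition \ref{deffb}. If $W(x(t))$
had a positive limit, the trajectory would stay in a compact subset of
$\Omega\setminus\T$. It would then be defined for all $t\ge0$, with
$\gamma(x(t))$ bounded away from zero, and this contradicts $W\ge0$. So
$W(x(t))\to0$, and $\mathbf d(x(t),\T)\to0$ because $\{W\le W(z)\}$ is compact.

(b)$\Rightarrow$(c). For $x\ne0$ the polynomial $P_x$ has mean zero on
$\{-1,1\}^m$ and does not vanish identically there, so it takes a negative
value. Thus $|x|^2$ is a smooth MRF for \eqref{radial} with $l=0$.

(c)$\Rightarrow$(a). Since $F_k(x)\subseteq\R x$, each closed-loop trajectory
stays on a ray. Assume that $P_z(k_h(z))\ge0$ for some $z\in\Sigma$ and all $h$.
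Then $F_k(z)\subseteq\{\lambda z:\lambda\ge0\}$. If $0\in F_k(z)$, the constant
$z$ is a closed-loop trajectory. Otherwise, by upper semicontinuity,
$\langle x,v\rangle>0$ for all $x$ near $z$ and all $v\in F_k(x)$, so the
trajectories from $z$ stay in $\{\lambda z:\lambda\ge1\}$. Both cases contradict
(c). Therefore $\sigma_h(b):=k_h(-b)$ is an $r$-formula.
\end{proof}

Restricting a formula to a smaller sphere shows that $N(\A')\le N(\A)$ whenever
$\A'\subseteq\A$.

\subsection{Lower and upper estimates}

Our lower bounds rest on a degree argument of the kind behind Brockett's
condition \cite{Bro}.

\begin{proposition}\label{onto}
If $N(\A)\le r$, every $w\in\R^\A$ can be written as
$\sum_{h\le r}\lambda_h\Phi(u^h)$ with $\lambda_h\ge0$ and $u^h\in\R^m$.
\end{proposition}

\begin{proof}
Given an $r$-formula, set
$\Psi(b):=\sum_h\max\{0,P_b(\sigma_h(b))\}\,\Phi(\sigma_h(b))$. Then
$\langle b,\Psi(b)\rangle>0$ on $\Sigma$. Hence $\Psi/|\Psi|$ is homotopic to
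the identity of $\Sigma$, and so it is onto. It remains to rescale the
coefficients.
\end{proof}

\begin{remark}
This obstruction is not peculiar to \eqref{radial}. Let $\Omega=\R^\A$,
$\T=\{0\}$ and $f_0=0$, and let the $f_S$ form a basis at every point, as for
the integrator $\dot x_S=u^S$. Assume that some smooth MRF $W$ and some
continuous $k_1,\dots,k_r$ satisfy
$\min_h\langle\nabla W,f(x,k_h(x))\rangle<0$ for $x\ne0$. On large spheres
$\nabla W$ has degree $1$ \cite{Ama}, so $-b(x)$ has degree $\pm1$. The proof
above then applies with $-b(x)$ and $k_h(x)$ in place of $b$ and $\sigma_h(b)$,
and gives the same conclusion.
\end{remark}

Our upper bounds come from one step of gradient ascent. By Taylor's formula, for
all sufficiently small $\varepsilon>0$,
\begin{equation}\label{step}
P_b\big(z+\varepsilon\nabla P_b(z)\big)\ge
P_b(z)+\frac\varepsilon2|\nabla P_b(z)|^2,
\end{equation}
uniformly for $b\in\Sigma$ and $z$ in a bounded subset of $\R^m$.

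\begin{definition}
A family $z^1,\dots,z^r\in\R^m$ is \emph{null} if $\sum_h\Phi(z^h)=0$. A
\emph{stress} of this family is a vector $b\in\R^\A$ such that
$\nabla P_b(z^h)=0$ for all $h$. A null family is \emph{regular} if its only
stress is $0$.
\end{definition}

A regular null family is a zero at which the map
$(u^h)_h\mapsto\sum_h\Phi(u^h)$ is a submersion. Such zeros are used in
\cite{BM} to bound tensor ranks. One of size $r$ exists exactly when the small
controls $w$ of the affine system can be written as $\frac1r\sum_h\Phi(u^h(w))$
with maps $u^h$ of class $C^1$.

\begin{lemma}\label{null}
Given a null family $z^1,\dots,z^r$, there are $r$ continuous maps which satisfy
\eqref{formula} at every $b\in\Sigma$ that is not a stress. In particular, if
the family is regular, then $N(\A)\le r$.
\end{lemma}

\begin{proof}
Set $\sigma_h(b):=z^h+\varepsilon\nabla P_b(z^h)$ and sum \eqref{step} over $h$.
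\end{proof}

\subsection{Proof of Theorem \ref{general}}

(i) Assume that each $S$ contains an index $i(S)$ lying in no other member of
$\A$. Let $z$ have entry $0$ at the indices $i(S)$ and $1$ elsewhere. Then
$\Phi(z)=0$ and $\partial_{i(S)}P_b(z)=b_S$, so $N(\A)=1$ by Lemma \ref{null}.

Conversely, let $N(\A)=1$. We may assume $|\A|\ge2$. For each $S\in\A$,
Proposition \ref{onto} gives $u$ such that $u^S=0$ while all the other monomials
are nonzero. An index $i\in S$ with $u_i=0$ then lies in no other member of
$\A$.

\smallskip
(ii) \emph{Lower bound.} Let $Y$ attain the maximum in the definition of $D$.
Let $\A_Y$ consist of the members of $\A$ contained in $Y$, and let
$d\le\min\{\bar d,|Y|\}$ be their largest size. Proposition \ref{onto} gives a
polynomial map in $N(\A)(|Y|+1)$ variables onto $\R^{\A_Y}$. Therefore
\[
D|Y|\le d\,|\A_Y|\le d\,N(\A)(|Y|+1)\le(d+1)N(\A)|Y| .
\]

\emph{Upper bound.} We choose the coordinates of a null family one at a time, in
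the spirit of \cite{LSS}.\footnote{For graphs, a related bound in terms of twice
the degeneracy is due to L.~Mitchell; see \cite{BFGL}.} Let $\A_i$ consist of
the members of $\A$ whose largest element is $i$. Repeatedly remove an index of
least degree and give it the largest unused label. After this relabelling,
$|\A_i|\le D$ for all $i$. We construct the first $i$ coordinates of
$z^1,\dots,z^{2D}$, by induction on $i$, so that:
\begin{itemize}
\item $\sum_h(z^h)^S=0$ for all $S\in\A_1\cup\dots\cup\A_i$;
\item the first $i$ coordinates of any $D$ of the points, taken together, are
algebraically independent over $\mathbb Q$.
\end{itemize}
Let $\mathbb K$ be the field generated by the first $i-1$ coordinates of all the
points. Let $L_i$ be the matrix with entries $(z^h)^{S\setminus\{i\}}$, where
$S\in\A_i$ and $h\le2D$. The new equations say that the vector $(z^h_i)_h$ lies
in $\ker L_i$ (which is $\R^{2D}$ if $\A_i=\emptyset$).

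The monomials $u^{S\setminus\{i\}}$ are distinct. Hence each maximal minor of
$L_i$ is a nonzero integer polynomial in the coordinates of at most $D$ points,
and it does not vanish. It follows that $\ker L_i$ projects onto any $D$
coordinates of $\R^{2D}$. Take a basis of $\ker L_i$ with entries in
$\mathbb K$, and let $(z^h_i)_h$ be a linear combination of it whose real
coefficients are algebraically independent over $\mathbb K$. Any $D$ entries of
this vector are linearly independent $\mathbb K$-linear forms in the
coefficients. They are therefore algebraically independent over $\mathbb K$,
which completes the induction.

The resulting null family is regular. Indeed, for $b\ne0$ take the largest $i$
such that $b$ does not vanish on $\A_i$. Then $(\partial_iP_b(z^h))_h$ is a
nontrivial combination of the rows of $L_i$, so it is nonzero. Lemma \ref{null}
gives $N(\A)\le2D$. \qed

\section{Input-bilinear systems}\label{secgraph}

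From now on $\A$ is the edge set $E$ of a graph $G$ on $\{1,\dots,m\}$. We
identify $b\in\R^E$ with the symmetric matrix which has entries $b_{ij}$ on the
edges and $0$ elsewhere.

\subsection{Preliminary results}

A family $z^1,\dots,z^r\in\R^m$ can be viewed as a \emph{configuration} $v$ of
$m$ vectors $v_i:=(z_i^1,\dots,z_i^r)\in\R^r$, and
\[
\sum_{h\le r}P_b(z^h)=Q_b(v):=\sum_{ij\in E}b_{ij}\langle v_i,v_j\rangle .
\]
The family is null if and only if $v_i\perp v_j$ for all $ij\in E$. In this case
we call $v$ \emph{orthogonal}. The stresses are the solutions of
\begin{equation}\label{stress}
\sum_jb_{ij}v_j=0\qquad\text{for every vertex } i .
\end{equation}

\begin{proposition}\label{gram}
\begin{itemize}
\item[\bf(a)] If $N(G)\le r$, then for every $w\in\R^E$ there is a configuration
in $\R^r$ with $\langle v_i,v_j\rangle=w_{ij}$ for all $ij\in E$.
\item[\bf(b)] The least $r$ such that $G$ has a regular orthogonal configuration
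in $\R^r$ is $m-\nu^=(\overline G)$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is Proposition \ref{onto}, since $\lambda\Phi(u)=\Phi(\sqrt\lambda\,u)$.
As for (b), the matrices $M$ of Definition \ref{defnu} for $H=\overline G$ are
the Gram matrices of the orthogonal configurations of $G$, and $Mb=0$ is
equivalent to \eqref{stress}.
\end{proof}

The next result is the main step of the lower bound. For $G=K_m$ it amounts to
the classical fact that $m$ pairwise obtuse vectors span at least $m-1$
dimensions. The descent along the tree is akin to positive semidefinite zero
forcing \cite{BBF}.

\begin{proposition}\label{tree}
For every graph $G$ there is $w\in\{0,-1\}^E$ such that any vectors with
$\langle v_i,v_j\rangle=w_{ij}$ for all $ij\in E$ span a space of dimension at
least $m-1-\tw(\overline G)$.
\end{proposition}

\begin{proof}
Let $\omega:=\tw(\overline G)+1$. There is a tree decomposition of $\overline G$
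in which all bags have $\omega$ elements and adjacent bags share $\omega-1$ of
them \cite[Section 2]{Bod}. Two vertices which lie in no common bag are adjacent
in $G$.

Choose a root, and write $s\succeq t$ if $s$ belongs to the subtree rooted at
$t$. For a node $t$ with parent $p$, define the vertices $t^+$ and $t^-$ by
\[
B_t\setminus B_p=\{t^+\},\qquad B_p\setminus B_t=\{t^-\}.
\]
Call a vertex \emph{external to $t$} if it lies in no bag $B_s$ with
$s\succeq t$. Then $t^-$ is external to $t$, whereas $t^+$ lies only in bags
$B_s$ with $s\succeq t$. The map $t\mapsto t^+$ is a bijection from the non-root
nodes onto the $m-\omega$ vertices outside the root bag.

Divide the non-root nodes into \emph{groups}: two nodes are in the same group if
they have the same parent and the same $t^-$. For a group $\mathcal T$ let
\[
K_{\mathcal T}:=\{t^-,t^+:\ t\in\mathcal T\}.
\]
No two vertices of $K_{\mathcal T}$ share a bag, so $K_{\mathcal T}$ is a clique
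of $G$. Set $w:=-1$ on the edges of all these cliques and $w:=0$ on the other
edges of $G$.

\smallskip
\emph{Claim. Let $t\in\mathcal T$, let $s\succeq t$, and let $j$ be external to
$t$. Then $s^+$ and $j$ are adjacent in $G$. On this edge $w=-1$ if $s=t$ and
$j\in K_{\mathcal T}$, and $w=0$ otherwise.}
\smallskip

The two vertices share no bag, so they are adjacent. Suppose that both belong to
$K_{\mathcal T'}$, and let $p$ be the parent of the group $\mathcal T'$. Every
element of $K_{\mathcal T'}$ lies in the bag of $p$ or of a child of $p$. Since
$j$ is external to $t$, we get $p\not\succeq t$. Then $s^+\notin B_p$, so
$s\in\mathcal T'$. Thus $s\succeq t$ while the parent of $s$ is not
$\succeq t$. This forces $s=t$ and $\mathcal T'=\mathcal T$, and proves the
Claim.

\smallskip
Let $v$ have the inner products $w$. We show that the $m-\omega$ vectors
$v_{s^+}$ are linearly independent. Assume that
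\begin{equation}\label{relation}
\sum_s\xi_sv_{s^+}=0,\qquad \xi\ne0 .
\end{equation}
Take a node of least depth at which $\xi$ is nonzero. Let $\mathcal T$ be its
group and let $a$ be the common value of $t^-$ on $\mathcal T$. For
$t\in\mathcal T$ set $y_t:=\sum_{s\succeq t}\xi_sv_{s^+}$.

Fix $t\in\mathcal T$, and let $s\not\succeq t$ have $\xi_s\ne0$. The node $s$ is
at least as deep as $t$, so $s^+$ is external to $t$ and differs from $a$. By
the Claim,
\begin{equation}\label{products}
\langle y_t,v_{s^+}\rangle=
\begin{cases}-\xi_t&\text{if }s\in\mathcal T,\\0&\text{otherwise,}\end{cases}
\qquad\qquad\langle y_t,v_a\rangle=-\xi_t .
\end{equation}
In particular, the part $y:=\sum_{t\in\mathcal T}y_t$ of the sum
\eqref{relation} is orthogonal to the remaining part. Hence $y=0$, and
\[
\sum_{t\in\mathcal T}\xi_t=-\langle y,v_a\rangle=0 .
\]
Now take the inner product of \eqref{relation} with $y_t$ and use
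\eqref{products} again:
\[
0=|y_t|^2-\xi_t\sum_{s\in\mathcal T\setminus\{t\}}\xi_s=|y_t|^2+\xi_t^2 .
\]
So $\xi$ vanishes on $\mathcal T$, against the choice of $\mathcal T$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

(i) The lower bound follows from Propositions \ref{gram}(a) and \ref{tree}. The
upper bound follows from Proposition \ref{gram}(b) and Lemma \ref{null}.

\smallskip
(ii) Let $H=\overline G$. Deleting an edge of $H$ adds an edge to $G$, so it
does not increase $\tau$. Now let $H'$ be obtained from $H$ by deleting a vertex
or contracting an edge, and let $G':=\overline{H'}$. We must prove that
\begin{equation}\label{plusone}
N(G)\le N(G')+1 .
\end{equation}

\emph{Deletion of the vertex $m$.} The single point $\e_m$ (the $m$-th basis
vector) is a null family. Its stresses are the $b$ which vanish on the edges at
$m$. Here $G'=G-m$.

\emph{Contraction of the edge $\{1,m\}$ of $H$.} Since $1$ and $m$ are not
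adjacent in $G$, the single point $\e_1-\e_m$ is a null family. Its stresses are
the $b$ with $b_{1j}=b_{mj}$ for all $j$. Here $G'$ is obtained from $G-m$ by
keeping an edge $\{1,j\}$ only if $\{m,j\}$ is an edge of $G$ too.

In both cases the restriction $b\mapsto b'$ to the edges of $G'$ is injective on
the space of stresses. Moreover, for a stress $b$,
\[
P_b(u_1,\dots,u_{m-1},0)=P_{b'}(u_1,\dots,u_{m-1}).
\]
Thus a formula for $G'$, evaluated at $b'/|b'|$, gives $N(G')$ continuous maps
which satisfy \eqref{formula} on the closed set of stresses in $\Sigma$. (This
set is empty if $G'$ has no edges.) Extend them to $\Sigma$ by Tietze's theorem.
Lemma \ref{null} provides one more map, which takes care of every other
$b\in\Sigma$. This proves \eqref{plusone}.

\smallskip
(iii) Let $\alpha$ be the size of the largest clique of $\overline G$, so that
the vertex cover number of $G$ is $m-\alpha$. By (ii),
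$\tau(\overline G)\ge\tau(K_\alpha)=\alpha$. By (i) and chordality,
$\tau(\overline G)\le\tw(\overline G)+1=\alpha$. \qed

\begin{corollary}
For $q=1,2,3$, one has $N(G)\ge m-q$ if and only if $\overline G$ has no
$K_{q+1}$ minor. Moreover, $m-N(G)$ is bounded on a class of graphs if and only
if $\tw(\overline G)$ is bounded on that class.
\end{corollary}

\begin{proof}
We have $\tau(K_{q+1})=q+1$, and for $q\le3$ a graph without a $K_{q+1}$ minor
has tree-width at most $q-1$. This gives the first assertion. For the second,
$\nu^=$ is unbounded on planar graphs (\cite{CdV}; see
\cite[Section 2.4]{LV}), hence so is $\tau$. By Theorem \ref{main}(ii), a bound
on $\tau$ excludes some planar graph as a minor, and this bounds the tree-width
\cite{RS}. The converse is Theorem \ref{main}(i).
\end{proof}

\subsection{Gyroscopes with shared drives}

In the model of \cite[Subsection 2.2]{LMR}, the nutation angle of a gyroscope is
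controlled through the product of the precession and spin velocities. Suppose
that $m$ drives, with velocities $u_1,\dots,u_m$, are shared among several
gyroscopes, one for each edge of a graph $G$. The nutation angles obey
\[
I\ddot\theta_{ij}=(Mgz_G-Iu_iu_j)\sin\theta_{ij},\qquad ij\in E,
\]
where $I$ and $Mgz_G$ are the inertia and gravity constants of that model. This
system has pattern $G$, so any smooth MRF for it is realized with $N(G)$ laws.
Since $N(G)$ refers to the worst system with this pattern, a particular
mechanism may need fewer.

\begin{example}\label{examples}
If each of $p$ precession drives is coupled with each of $q$ spin drives, then
$G=K_{p,q}$, and Theorem \ref{main}(iii) gives $N(G)=\min\{p,q\}$. If all pairs
of inputs interact, it gives $N(K_m)=m-1$. In particular, the monomials
$u_1u_2^3$, $u_1u_3^5$, $u_2^3u_3^5$ of \cite[Remark 4.5]{LMR} have feedback
number $2$.

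Finally, take four sets $V_1,\dots,V_4$ of $D$ inputs each, and join $V_i$
completely to $V_{i+1}$ for $i=1,2,3$. This graph has degeneracy $D$, chordal
complement and vertex cover number $2D$. So the upper bound in Theorem
\ref{general}(ii) is attained.
\end{example}

\section{Few laws and the failure of transversality}\label{secfew}

\subsection{Two laws}

\begin{proof}[Proof of Theorem \ref{few}(i)]
Let $N(G)\le2$. We apply Proposition \ref{gram}(a) in the plane. Suppose that an
odd cycle has no vertex of degree $2$. Set $w:=0$ on its edges and $w:=1$ on all
other edges. The vectors along the cycle are then nonzero, and consecutive ones
are orthogonal. This is impossible in $\R^2$.

Suppose next that an even cycle violates the condition. Then its vertices of
degree $2$ are all endpoints of one of its edges, say $ij$. Set $w:=0$ on the
other edges of the cycle, and $w:=1$ on all remaining edges, including $ij$.
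Again the vectors along the cycle are nonzero. The path from $i$ to $j$ on which
$w=0$ has odd length, so $v_i\perp v_j$. This contradicts $w_{ij}=1$.

Conversely, assume the condition on the cycles. Let $G_2$ be the subgraph
induced by the vertices of degree $2$, and let $O$ be a largest independent set
of $G_2$. A cycle which meets a component of $G_2$ contains the whole component.
Hence every cycle meets $O$, and every even cycle meets $O$ at least twice. In
particular, $G-O$ is a forest.

To each tree of this forest assign an orthonormal basis of $\R^2$, so that no
two vectors from different bases are parallel. Give the two basis vectors to the
two colour classes of the tree, and give the vector $0$ to the vertices of $O$.
This configuration is orthogonal. The two neighbours of a vertex of $O$ lie in
different trees or at odd distance in the same tree, so their vectors are
independent. By \eqref{stress}, a stress vanishes on the edges at $O$. Its
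support is thus a forest, and \eqref{stress} shows that this forest has no leaf.
So the stress is zero, and Lemma \ref{null} gives $N(G)\le2$.
\end{proof}

\subsection{Three laws}

The remaining proofs use a device for prescribing linear independence. Let $G_0$
be a graph with at least one edge, let $\Sigma_0$ be its sphere of coefficients,
and let $\I$ be a family of sets of its vertices. A configuration of $G_0$ is
\emph{admissible} if $(v_i)_{i\in I}$ is linearly independent for every
$I\in\I$. An \emph{extension} of $(G_0,\I)$ is obtained by adding, for each
$I\in\I$, at least $|I|$ new vertices whose neighbourhood is exactly $I$.

\begin{lemma}\label{extension}
Let $G$ be an extension of $(G_0,\I)$.
\begin{itemize}
\item[\bf(a)] If $N(G)\le r$, then $G_0$ has an admissible orthogonal
configuration in $\R^r$.
\item[\bf(b)] Let $\bar v$ be an admissible configuration of $G_0$ in $\R^r$.
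Assume that for every neighbourhood $\mathcal O$ of $\bar v$ there is a
continuous map $v:\Sigma_0\to\mathcal O$ with $Q_b(v(b))>0$ for all
$b\in\Sigma_0$. Then $N(G)\le r$. The assumption holds if $\bar v$ is orthogonal
and regular.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use Proposition \ref{gram}(a). Take for $w$ the identity matrix between each
$I$ and $|I|$ of its new vertices, and $w:=0$ on all other edges.

(b) Let $\mathcal O$ be a closed ball of admissible configurations centred at
$\bar v$. Extend $v$ to a continuous map from the closed unit ball into
$\mathcal O$. Write $b\in\Sigma$ as $(b^0,b^1)$, where $b^0$ refers to the edges
of $G_0$. Use $v(b^0)$ on $G_0$, and give a new vertex $j$ attached to $I$ the
vector $\lambda\sum_{i\in I}b_{ij}v_i(b^0)$, where $\lambda>0$. On this
configuration $Q_b$ is at least
\[
Q_{b^0}(v(b^0))+\lambda\eta|b^1|^2
\]
for a constant $\eta>0$, by admissibility and the compactness of $\mathcal O$.
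The first term is bounded, and it is positive when $|b^1|$ is small enough.
Hence for large $\lambda$ the sum is positive on $\Sigma$, and the $r$
coordinates of the configuration give an $r$-formula. The last assertion follows
from \eqref{step}, with $v(b):=\bar v+\varepsilon\nabla Q_b(\bar v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{few}(ii)]
The following problem is NP-complete \cite[Problem SP4]{GJ}. One is given a
finite set and a list of triples of its elements, repetitions within a triple
being allowed. One must decide whether the set has a $2$-colouring with no
monochromatic triple. From an instance we build a graph $G_0$ which consists of:
\begin{itemize}
\item a triangle $a_1a_2a_3$;
\item for each element $p$, a triangle $x^p_1x^p_2x^p_3$ and the three edges
$a_ix^p_i$;
\item for each triple $(p_1,p_2,p_3)$, three further vertices $y_1,y_2,y_3$,
with $y_i$ adjacent only to $x^{p_i}_1$.
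\end{itemize}
Let $\I$ consist of all singletons and all the sets $\{y_1,y_2,y_3\}$. Let $G$
be the extension with exactly $|I|$ new vertices for each $I$. Its size is
linear in that of the instance.

Assume $N(G)\le3$. By Lemma \ref{extension}(a), $G_0$ has an admissible
orthogonal configuration in $\R^3$. We may assume that it consists of unit
vectors and that $a_i$ carries $\e_i$. The vectors of $x^p_1,x^p_2,x^p_3$ are
the columns of an orthogonal matrix with zero diagonal. The inner product of two
columns reduces to the product of the two off-diagonal entries of one row. So
each row has a single nonzero entry, and the matrix is a signed permutation
matrix. Hence $x^p_1$ carries $\pm\e_2$ or $\pm\e_3$, and we colour $p$
accordingly. A monochromatic triple would put the vectors of $y_1,y_2,y_3$ in a
plane, against admissibility.

Conversely, let $p\mapsto\chi_p\in\{-1,1\}$ be a colouring with no monochromatic
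triple. Give $\e_i$ to $a_i$ and $\e_{i+\chi_p}$ to $x^p_i$, with indices modulo
$3$. In each triple, give $\e_3$ to one $y_i$ whose neighbour carries $\e_2$,
give $\e_2$ to one whose neighbour carries $\e_3$, and give $\e_1$ to the third.
This configuration is admissible and orthogonal.

Let $b$ be a stress. By \eqref{stress} it vanishes on the edges at the vertices
$y_i$. The other neighbours of $x^p_i$ are $a_i$ and $x^p_{i-\chi_p}$, which
carry $\e_i$, and $x^p_{i+\chi_p}$, which carries a different basis vector. So
$b$ vanishes on the edge $x^p_ix^p_{i+\chi_p}$ for every $i$, that is, on the
triangle of $p$. It then vanishes on the edges $a_ix^p_i$, and finally on the
triangle $a_1a_2a_3$. The configuration is regular, and $N(G)\le3$ by Lemma
\ref{extension}(b).
\end{proof}

\subsection{The upper bound can be strict}

The function $t\mapsto t^3$ changes sign although it has no regular zero. The
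graphs below reproduce this behaviour for $q\times q$ matrices.

Let $G_0$ have nine classes $A_1,A_2,A_3,X_1,\dots,X_6$ of $q$ vertices each,
with no edges inside a class. Join each class in the first row of the following
table completely to the classes listed under it, which we call its
\emph{parents}:
\[
\begin{array}{c|c|c|c|c|c|c}
A_2&A_3&X_2&X_3&X_4&X_5&X_6\\ \hline
A_1&A_1,A_2&A_3,X_1&A_3,X_2&A_1,X_1&X_3,X_4&A_2,X_5
\end{array}
\]
In addition, join $X_4$ completely to $X_6$. Let $\I$ consist of $X_6$ and of
the six unions of two parents shown in the table. Every class is contained in a
member of $\I$. Let $G$ be the extension with $4q$ new vertices for each of
these seven sets. It has $9q+28q=37q$ vertices.

\begin{proof}[Proof of Theorem \ref{few}(iii)]
In an admissible orthogonal configuration, $A_1,A_2,A_3$ span mutually
orthogonal spaces of dimension $q$. Hence $N(G)\ge3q$ by Lemma
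\ref{extension}(a).

For a $q\times q$ matrix $Z$, define a configuration $v^Z$ of $G_0$ in
$\R^{3q}$ as follows. The vectors of $A_1,A_2,A_3$ form the standard basis, in
this order. Those of $X_1,\dots,X_6$ are the columns of
\[
\begin{pmatrix}\mathrm{Id}\\Z\\\mathrm{Id}\end{pmatrix},\quad
\begin{pmatrix}-Z^\top\\\mathrm{Id}\\0\end{pmatrix},\quad
\begin{pmatrix}\mathrm{Id}\\Z\\0\end{pmatrix},\quad
\begin{pmatrix}0\\\mathrm{Id}\\-Z^\top\end{pmatrix},\quad
\begin{pmatrix}-Z^\top Z\\Z\\\mathrm{Id}\end{pmatrix},\quad
\begin{pmatrix}\mathrm{Id}\\0\\Z^\top Z\end{pmatrix},
\]
respectively. Each class is orthogonal to its parents, and $v^0$ is admissible.
The matrix of inner products between $X_4$ and $X_6$ is $-ZZ^\top Z$.

For $b\in\Sigma_0$ let $B$ be its block on $X_4\times X_6$. For small
$\varepsilon>0$ put
\[
Z:=-\varepsilon B,\qquad v(b):=v^Z+\varepsilon\nabla Q_b(v^Z).
\]
Then $v(b)\to v^0$ uniformly as $\varepsilon\to0$, and \eqref{step} gives
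\[
Q_b(v(b))\ge\varepsilon^3\operatorname{tr}\big((B^\top B)^2\big)
+\frac\varepsilon2|\nabla Q_b(v^Z)|^2 .
\]
The right-hand side can vanish only if $B=0$ and $b$ is a stress of $v^0$. In
that case apply \eqref{stress} to the classes $X_6,X_5,\dots,X_1,A_3,A_2$, in
this order. At each stage only the edges to the parents remain, and the vectors
of the parents are independent. We obtain $b=0$, which is excluded. So
$N(G)\le3q$ by Lemma \ref{extension}(b).

By Theorem \ref{main}(i), $m-\nu^=(\overline G)=3q+s$ with $s\ge0$. We must show
that $s\ge q/6$, so we may assume $s<q$. By Proposition \ref{gram}(b), $G$ has a
regular orthogonal configuration in $\R^{3q+s}$. If two sets of vertices are
completely joined, at least one of them carries linearly independent vectors.
Indeed, linear relations $(\xi_i)$ and $(\eta_j)$ on the two sets would give the
nonzero stress $b_{ij}=\xi_i\eta_j$.

The $4q$ new vectors attached to each $I\in\I$ are dependent, so the
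configuration is admissible on $G_0$. Moreover, $A_1\cup X_6$ is completely
joined to $A_2\cup X_4$, so one of these two sets carries independent vectors.
Lemma \ref{rank} below now gives $q\le6s$.
\end{proof}

\begin{lemma}\label{rank}
Assume that $G_0$ has an admissible orthogonal configuration in $\R^{3q+s}$ in
which $A_1\cup X_6$ or $A_2\cup X_4$ carries linearly independent vectors. Then
$q\le6s$.
\end{lemma}

The proof is given in Appendix \ref{app}.

\begin{remark}
For these graphs, writing the controls of the affine system as $C^1$ averages of
original controls requires at least $19q/6$ terms, whereas $3q$ continuous laws
realize every smooth MRF.
\end{remark}

\appendix

\section{Proof of Lemma \ref{rank}}\label{app}

We use the name of a class also for the span of its vectors, which has dimension
$q$. For subspaces $U,V$ set
\[
\delta(U,V):=\dim U-\dim(U\cap V),\qquad \rho(U,V):=\delta(U,V^\perp).
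\]
The number $\delta(U,V)$ is the dimension of the image of $U$ in the quotient by
$V$. Hence $\delta$ satisfies the triangle inequality, and
$\delta(U,V\cap V')\le\delta(U,V)+\delta(U,V')$. It is symmetric on subspaces of
equal dimension. The number $\rho(U,V)$ is the rank of the inner product on
$U\times V$, so it is always symmetric. We shall use two consequences:
\begin{align}
\rho(U,Y)&\le\delta(U,V)&&\text{if }V\perp Y;\label{ruleone}\\
\delta(U,X)&\le\rho(U,Y)+\rho(U,Y')+s
&&\text{if }X\perp Y+Y',\label{ruletwo}
\end{align}
where in \eqref{ruletwo} we assume $\dim X=q$ and $\dim(Y+Y')=2q$. Indeed, $X$
then has codimension $s$ in $(Y+Y')^\perp$. By admissibility, \eqref{ruletwo}
applies to each of $X_2,\dots,X_6$ with its two parents.

The spaces $A_1+X_6$ and $A_2+X_4$ are orthogonal. One of them has dimension
$2q$, so the other has dimension at most $q+s$. This leaves two cases.

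\smallskip
\emph{Case 1: $\delta(A_1,X_6)=q$ and $\delta(A_2,X_4)\le s$.} Since
$X_4\perp X_1$, we have $\rho(A_2,X_1)\le s$. Using \eqref{ruleone},
\eqref{ruletwo} and the orthogonality of $A_1,A_2,A_3$, we obtain in turn
\begin{align*}
\delta(A_2,X_2)&\le\rho(A_2,X_1)+s\le2s,\\
\delta(A_1,X_3)&\le\rho(A_1,X_2)+s\le3s,\\
\delta(A_3,X_5)&\le\rho(A_3,X_3)+\rho(A_3,X_4)+s\le5s,\\
q=\delta(A_1,X_6)&\le\rho(A_1,X_5)+s\le6s .
\end{align*}

\emph{Case 2: $\delta(A_2,X_4)=q$ and $\delta(A_1,X_6)\le s$.} The space
$X_5^\perp$ has dimension $2q+s$ and contains $X_3$, $X_4$ and $X_6$. Hence
$\dim(A_1+X_3+X_4)\le2q+2s$. Since $A_1\perp X_4$, it follows that
\[
\delta(X_3,A_1+X_4)\le2s .
\]
Next, $X_3\subseteq A_3^\perp$, and $A_1+A_2$ has codimension $s$ in
$A_3^\perp$. So
\[
\delta(X_3,A_1+A_2)\le s .
\]
The spaces $X_4$ and $A_2$ are orthogonal to $A_1$ and intersect trivially, so
$(A_1+X_4)\cap(A_1+A_2)=A_1$. Therefore $\delta(X_3,A_1)\le3s$, and
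$\rho(A_2,X_3)\le3s$ by \eqref{ruleone}.

Now $X_2$ is orthogonal to $A_3+X_3$, which has dimension $2q$. So
\eqref{ruletwo} gives $\delta(A_2,X_2)\le4s$. Since $X_2\perp X_1$, we get
$\rho(A_2,X_1)\le4s$. Finally,
\[
q=\delta(A_2,X_4)\le\rho(A_2,X_1)+s\le5s .
\]
In both cases $q\le6s$. \qed

\end{document}
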